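# The Price of the Mixed Assignment Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best mistake bound that can be stated in terms of the *mixed assignment radius* $R^{JJ}$, the quantity through which the Structured Weighted Violations Perceptron (SWVP) tightens the analysis of the Collins Structured Perceptron (CSP). For every connected factor graph and every set of sub-structures, the optimal bound as the margin $\delta$ tends to zero is $(1+o(1))(\Lambda R^{JJ}/\delta)^2$, where $\Lambda$ is the value of an interpolation problem. Among deterministic learners that predict by argmax, CSP already attains the optimum. A perceptron that uses mixed assignments during *inference* does better, and is optimal among all deterministic learners. With $L$ positions, factors of size $q$ and sub-structures of size $k$, the price $\Lambda$ is of order $(L/k)^q$ in the first case and $(L/k)^{\lceil q/2\rceil}$ in the second. It is infinite exactly when $k<q$ and when $2k<q$, respectively.

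## 1 Introduction

The guarantee behind CSP (Collins, 2002) is that it makes at most $(R/\delta)^2$ mistakes on data with radius $R$ and margin $\delta$. The radius compares the gold label with every other label, and usually grows with the sentence length. SWVP (Dror and Reichart, 2016, henceforth DR16) updates on *mixed assignments*, which depart from the gold label only inside a sub-structure. Its bound, $(R^{JJ}/\delta^{JJ})^2$, can be independent of the length. This bound requires a violating mixed assignment at every update. When there is none, DR16 back off to CSP and leave the resulting bound open.

Consider, for example, the chain features of their synthetic experiments, with two tags and single-position sub-structures. For $t=1,\dots,2L^2$, let sentence $t$ repeat word $t$ exactly $L$ times, and tag it either all 0 or all 1. Give weight $-1/2$ to both tag-changing transitions, and weight $1/(2L)$ to each word paired with its gold tag. This unit vector has margin $1/2$. Changing one gold tag affects three unigram and two bigram templates, so $(R^{JJ})^2\le 3\cdot2+2\cdot6=18$. The SWVP expression is thus at most 72. Yet the gold labels are arbitrary, so any deterministic learner can be made to err $2L^2$ times.

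In this work we find exactly what a small $R^{JJ}$ guarantees. In Section 3 we define two constants $\Lambda_1\ge\Lambda_2$, and a perceptron that uses mixed assignments to screen its candidate labels. In Section 4 we prove that $\Lambda_1$ gives the optimal bound for argmax learners and $\Lambda_2$ the optimal bound for all learners. The first class contains SWVP under every weighting and back-off strategy.

In Section 5 we compute the constants. For pairwise models, $\Lambda_2$ is the fractional covering number of the sub-structures. For higher-order models, screening roughly halves both the sub-structure size needed and the exponent of $L$ (Table 1). We also find how many sub-structures are needed, which addresses the selection question raised in DR16.

| Factors | Sub-structures | $\Lambda_1$ (argmax learners) | $\Lambda_2$ (all learners) |
|---|---|---|---|
| first-order chain | single positions | $\infty$ | $L$ |
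| all $q$-sets | size $k<q/2$ | $\infty$ | $\infty$ |
| all $q$-sets | size $q/2\le k<q$ | $\infty$ | $\Theta((L/k)^{\lceil q/2\rceil})$ |
| all $q$-sets | size $k\ge q$ | $\Theta((L/k)^q)$ | $\Theta((L/k)^{\lceil q/2\rceil})$ |

*Table 1: The factor by which $R^{JJ}$ must be multiplied to give a valid mistake bound, for fixed $q\ge2$.*

## 2 The Structured Weighted Violations Perceptron

As in DR16, labels range over $D_Y^L$. We assume that $L\ge2$ and that $D_Y$ is finite and contains 0 and 1. Write $\Delta\phi(x,y,z)=\phi(x,y)-\phi(x,z)$. A label $z\ne y$ is a *violation* if $\mathbf w\cdot\Delta\phi(x,y,z)\le0$.

For $J\subseteq[L]$, the mixed assignment (MA) $m^J(z,y)$ agrees with $z$ on $J$ and with $y$ elsewhere. Fix a family $JJ$ of sub-structures containing a nonempty set. Consider the vectors $\Delta\phi(x,y,m)$, for all examples $(x,y)$ and all MAs $m=m^J(z,y)\ne y$ with $J\in JJ$. Their largest norm is $R^{JJ}$, and their margin under a unit separator is $\delta^{JJ}$. Since $z$ is arbitrary, we may assume that $JJ$ is closed under taking subsets.

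SWVP predicts $y^*=\arg\max_z\mathbf w\cdot\phi(x,z)$. After a mistake it adds a convex combination $\sum_J\gamma_J\Delta\phi(x,y,m^J(y^*,y))$ to $\mathbf w$. Its analysis assumes that this update has a non-positive inner product with $\mathbf w$. Our lower bounds are consistent with that analysis, and measure the cost of dropping the assumption.

SWVP builds on the observation of Huang et al. (2012) that any violation supports a perceptron update. Ringel et al. (2020) combine it with MIRA, without guarantees. Sontag et al. (2010) and Samdani and Roth (2012) also train on neighbours of the gold label, and give conditions under which this is consistent or exact. The upper bounds of Cortes et al. (2016) and Mustafa et al. (2021) control the features of every factor assignment, while the lower bounds of Bello et al. (2019) use a combinatorial dimension. To our knowledge, the optimal dependence on a radius measured only around the gold label has not been determined before. Daniely and Shalev-Shwartz (2014) showed that optimal multiclass learners may have to predict outside the hypothesis class. Our separation is an instance of that phenomenon for linear structured models.

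## 3 The Screened Perceptron

### 3.1 Basic Concepts

**Factorization** A factor graph $G$ is a family of *scopes* $S\subseteq[L]$. We assume that $G$ is connected: some spanning tree on $[L]$ has each of its edges inside a scope. Feature maps have the form $\phi(x,y)=\sum_{S\in G}\phi_S(x,y_S)$. Similarly, a function of a set $A\subseteq[L]$ *factors over $G$* if it has the form $\sum_{S\in G}f_S(A\cap S)$.

**Local Radius** The quantity behind $R^{JJ}$ makes sense at any label.

**Definition 1.** The *local radius* of a label $y$ is
$$\rho(x,y)=\max_{z,\;J\in JJ}\|\Delta\phi(x,y,m^J(z,y))\|.$$

Thus $R^{JJ}$ is the largest local radius of a gold label.

**Profiles** A profile describes how a score changes as the positions in $A$ switch from one label to another.

**Definition 2.** A *profile* is a real set function $g$ that factors over $G$, with $g(\emptyset)=0$ and $g([L])=1$. Let
$$\mathrm{osc}_1(g)=\max_{J\in JJ}|g(J)|,\qquad \mathrm{osc}_2(g)=\max_{J\in JJ}\max\{|g(J)|,\;|1-g([L]\setminus J)|\}.$$
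For $j=1,2$, the *price* of $JJ$ is $\Lambda_j=1/\min_g\mathrm{osc}_j(g)$, where $1/0=\infty$.

Both minima are values of linear programs, so they are attained. The first asks how flat a profile can be at one end, and the second how flat it can be at both ends.

### 3.2 Algorithm

If $R^{JJ}\le r$, a label with local radius above $r$ cannot be gold. Algorithm 1 excludes such labels and otherwise runs CSP.

> **Algorithm 1: The Screened Perceptron**
>
> **Input:** examples $(x^i,y^i)$, feature map $\phi$, family $JJ$, bound $r$
>
> 1. Set $\mathbf w=0$.
> 2. For each example $(x,y)$:
>    - Predict $y^*=\arg\max\{\mathbf w\cdot\phi(x,z):\rho(x,z)\le r\}$.
>    - If $y^*\ne y$, set $\mathbf w=\mathbf w+\Delta\phi(x,y,y^*)$.

## 4 Theory

**Learners and Data** In each round a learner sees $\phi(x,\cdot)$, predicts, and then sees the gold label. An *argmax learner* fixes a weight vector and a tie-breaking order before seeing $x$, and predicts the top label. Its update rule is unrestricted. CSP, MIRA and SWVP with argmax inference are all of this kind, even if $\gamma$ and the sub-structures are chosen dynamically.

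Given $\mathbf u$ and $\delta>0$, the slack of example $i$ is
$$\epsilon_i=\max\{0,\;\delta-\min_{z\ne y^i}\mathbf u\cdot\Delta\phi(x^i,y^i,z)\}.$$

**Definition 3.** An *$(r,\delta,\xi)$-sequence* is a sequence of examples, in any feature dimension, such that $R^{JJ}\le r$ and $\sum_i\epsilon_i^2\le\xi^2$ for some $\|\mathbf u\|\le1$. Let $M_1$ be the least worst-case number of mistakes of a deterministic argmax learner on such sequences. Let $M_2$ be the same quantity for all deterministic learners.

The case $\xi=0$ is linear separability with margin $\delta$. The prices enter through the following observation (proof in Appendix A).

**Observation 1.** If $\rho(x,y)\le r$, then $\|\Delta\phi(x,y,z)\|\le\Lambda_1r$ for every $z$. If also $\rho(x,z)\le r$, then $\|\Delta\phi(x,y,z)\|\le\Lambda_2r$.

### 4.1 The Optimal Mistake Bound

**Theorem 1.** There is a constant $\kappa$, depending only on $G$ and $JJ$, such that for $j=1,2$, all $r>\kappa\delta$ and all $\xi\ge0$,
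$$\left\lfloor\frac{(\Lambda_j(r-\kappa\delta)+\xi)^2}{\delta^2}\right\rfloor\le M_j\le\frac{(\Lambda_jr+\xi)^2}{\delta^2}.$$
In particular, $M_j=\infty$ if $\Lambda_j=\infty$. The upper bound is achieved by CSP for $j=1$ and by Algorithm 1 for $j=2$. Half the lower bound holds in expectation for randomized learners.

The lower bound comes from a lemma that turns any profile into hard data. It embeds the classical adversary that uses a new orthogonal direction in each round (see, e.g., Shivaswamy and Joachims, 2012). Fix a spanning tree as in Section 3.1, and let $c\ge1$ bound the number of its edges that meet any one $J\in JJ$. Write $\mathbf 0,\mathbf 1$ for the two constant labels.

**Lemma 1.** Let $g$ be a profile with values in $[-h,1+h]$, and let $0<\lambda<\infty$ satisfy $\lambda\,\mathrm{osc}_j(g)\le1$. Put $\kappa=(1+h)c$, let $\delta\le\theta<r/\kappa$, and let
$$T=\lfloor(\lambda(r-\kappa\theta)+\xi)^2/\delta^2\rfloor.$$
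For each choice of gold labels $y^1,\dots,y^T\in\{\mathbf 0,\mathbf 1\}$ there is an $(r,\delta,\xi)$-sequence in which the gold label beats all labels outside $\{\mathbf 0,\mathbf 1\}$ by at least $\theta$. Every deterministic learner (argmax learner, if $j=1$) errs in all $T$ rounds for some choice. A randomized one errs at least $T/2$ times in expectation for some choice.

*Proof.* Assume $T\ge1$. Let $B(z)$ count the tree edges on which $z$ is neither $(0,0)$ nor $(1,1)$. Then $B(\mathbf 0)=B(\mathbf 1)=0$ and $B\ge1$ elsewhere. Also $B\le c$ on the MAs around $\mathbf 0$ and $\mathbf 1$. Define
$$f_t(z)=\begin{cases}1-g(\{i:z_i\ne1\})&\text{if }j=1\text{ and }y^t=\mathbf 1,\\ g(\{i:z_i\ne0\})&\text{otherwise.}\end{cases}$$
In all cases $f_t(\mathbf 0)=0$, $f_t(\mathbf 1)=1$ and $-h\le f_t\le1+h$. By the definition of $\mathrm{osc}_j$, every MA $m$ around $y^t$ satisfies $|f_t(m)-f_t(y^t)|\le1/\lambda$.

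Put $\eta=\kappa\theta/r<1$, $\alpha=r\sqrt\eta/c$ and $\beta=\lambda r\sqrt{1-\eta}$. With orthonormal $\mathbf e_0,\dots,\mathbf e_T$, set
$$\phi(x^t,z)=-\alpha B(z)\,\mathbf e_0+\beta f_t(z)\,\mathbf e_t .$$
This map factors over $G$, and $\rho(x^t,y^t)^2\le\alpha^2c^2+\beta^2/\lambda^2=r^2$.

Next we give the separator. Let $\sigma_t=1$ if $y^t=\mathbf 1$ and $\sigma_t=-1$ otherwise, and set
$$\mu=\min\Big\{\delta,\frac{\lambda(r-\kappa\theta)}{\sqrt T}\Big\},\qquad \mathbf u=\sqrt\eta\,\mathbf e_0+\frac\mu\beta\sum_{t=1}^T\sigma_t\mathbf e_t .$$
Since $r-\kappa\theta=r(1-\eta)$, we have $T\mu^2/\beta^2\le1-\eta$, so $\|\mathbf u\|\le1$. Moreover,
$$\mathbf u\cdot\Delta\phi(x^t,y^t,z)=(1+h)\theta B(z)+\mu\sigma_t\big(f_t(y^t)-f_t(z)\big).$$
For $z\notin\{\mathbf 0,\mathbf 1\}$ this is at least $(1+h)\theta-h\mu\ge\theta$. For the opposite constant label it equals $\mu$. The slack vector therefore has norm $\sqrt T(\delta-\mu)$, which is at most $\xi$ by the choice of $T$.

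Finally we count mistakes. For $j=2$ the inputs do not depend on the gold labels, so the prediction is wrong for at least one value of $y^t$. For $j=1$ we have $\Delta\phi(x^t,\mathbf 1,\mathbf 0)=\beta\mathbf e_t$ whatever $y^t$ is. An argmax learner has thus ranked $\mathbf 0$ against $\mathbf 1$ before the round begins, and it errs if the lower-ranked one is gold. Choosing the labels in turn forces $T$ mistakes. Choosing them by fair coins forces $T/2$ in expectation. ∎

*Proof of Theorem 1.* For the lower bound, apply Lemma 1 to an optimal profile with $\theta=\delta$. Take $\lambda=\Lambda_j$, or let $\lambda$ grow if $\Lambda_j=\infty$. Use the larger of the two values of $\kappa$.

For the upper bound, let $\mathbf v$ be the update on example $i$. Observation 1 gives $\|\mathbf v\|\le\Lambda_jr$. The gold label is a candidate in both algorithms, so $\mathbf w\cdot\mathbf v\le0$. Also $\mathbf u\cdot\mathbf v\ge\delta-\epsilon_i$. The usual perceptron argument (Freund and Schapire, 1999; Mohri and Rostamizadeh, 2013) now gives, after $M$ mistakes,
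$$M\delta-\xi\sqrt M\le\mathbf u\cdot\mathbf w\le\|\mathbf w\|\le\Lambda_jr\sqrt M.\qquad∎$$

### 4.2 Properties of the Bound

**Property 1 (the mixed assignment margin does not help)** Suppose $[L]\notin JJ$. In Lemma 1, no MA then equals the opposite constant label. Taking $\theta=r/(2\kappa)$ and $\xi=0$ gives separable data with $R^{JJ}/\delta^{JJ}\le2\kappa$. These data force $\lfloor(\lambda r/2\delta)^2\rfloor$ mistakes for every $\delta\le\theta$. Hence no learner has a finite guarantee in terms of $R^{JJ}$ and $\delta^{JJ}$ alone that covers all separable data.

**Property 2 (bounded features)** If $h=0$ and $\theta=\delta$, the full radius of the hard data satisfies $R^2\le\alpha^2L^2+\beta^2$. This tends to $(\lambda r)^2$ as $\delta\to0$. All the infinite entries of Table 1 come from profiles with $h=0$, and allow any $\lambda$. In those cases, given a further promise $R\le R_0$, the optimal separable bound is $(1-o(1))(R_0/\delta)^2$. Knowing $R^{JJ}$ then gives no asymptotic improvement on Collins' bound.

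**Property 3 (when back-off is never needed)** Suppose that $\mathbf u$ has margin $\delta^{JJ}>0$ on the MAs. Suppose also that, for every $\mathbf w$, each example with a violation has a violating MA. Then CSP with unit-length updates already achieves the SWVP bound.

To see this, fix an example and $\mathbf v=\Delta\phi(x,y,z)$ with $z\ne y$. If $\mathbf w$ has non-negative products with all MA differences of the example, then $\mathbf w+t\mathbf u$ has positive ones for $t>0$, so $(\mathbf w+t\mathbf u)\cdot\mathbf v>0$. Thus $\mathbf v\ne0$ and $\mathbf w\cdot\mathbf v\ge0$. By Farkas' lemma, $\mathbf v$ is a non-negative combination of MA differences. Therefore $\mathbf u\cdot\mathbf v/\|\mathbf v\|\ge\delta^{JJ}/R^{JJ}$, and the perceptron argument gives $(R^{JJ}/\delta^{JJ})^2$.

**Property 4 (inference)** On a first-order chain with single-position sub-structures, the screening test at position $i$ involves only $z_{i-1},z_i,z_{i+1}$. Algorithm 1 is then a Viterbi computation over tag pairs.

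In general, screening has a convex relaxation that loses a factor of 4 on separable data. Maximize $\mathbf w\cdot\mathbb E_\pi\phi(x,z)$ over distributions $\pi$ on labels, subject to
$$\|\mathbb E_{z\sim\pi}\Delta\phi(x,z,m^J(z',z))\|\le r\quad\text{for all }z'\text{ and }J\in JJ.$$
This is a convex program in the factor marginals, and the point mass at the gold label is feasible. Predict a most probable tag at each position. After a mistake, add $\mathbf v=\phi(x,y)-\mathbb E_\pi\phi(x,z)$. Then $\mathbf w\cdot\mathbf v\le0$ and $\|\mathbf v\|\le\Lambda_2r$ (Appendix A). A mistake implies $\pi(y)\le1/2$, so $\mathbf u\cdot\mathbf v\ge\delta/2$. There are hence at most $4(\Lambda_2r/\delta)^2$ mistakes.

### 4.3 Generalization Bounds

The same prices govern learning from $n$ i.i.d. examples whose support has margin $\delta$ and $R^{JJ}\le r$. Let $T_j$ be the lower bound of Theorem 1 at $\xi=0$. For $j=1$ the learner must output an argmax predictor, and for $j=2$ it may output any predictor.

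**Theorem 2.** The optimal worst-case expected test error lies between
$$\frac1{2e}\min\Big\{1,\frac{T_j-1}{n+1}\Big\}\quad\text{and}\quad\frac{(\Lambda_jr/\delta)^2}{n+1}.$$
The lower bound for $j=1$ also holds for voted SWVP.

The proof is in Appendix B.

## 5 $JJ$ Selection

We now compute the prices. Every set function has a unique expansion
$$f(A)=\sum_{S\subseteq A}\hat f(S),\qquad \hat f(S)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f(U).$$
Its *degree* is the largest $|S|$ with $\hat f(S)\ne0$. It has degree at most $q$ exactly when it is a sum of functions of at most $q$ positions each. Our main tool is a Boolean-cube form of the two-point quadrature formula of Hermite and Obreshkov (proof in Appendix A).

**Observation 2.** Let $f$ have degree at most $2s$ on the subsets of $[b]$. Put $f^*(A)=f([b]\setminus A)$ and $a_t=\binom st/\binom{2s}t\le2^{-t}$. Then
$$f([b])-f(\emptyset)=\sum_{1\le|S|\le s}a_{|S|}\big(\hat f(S)-\widehat{f^*}(S)\big).$$

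**Pairwise Models** The *fractional covering number* $\tau$ is the minimum of $\sum_J\nu_J$ over weights $\nu_J\ge0$ on $JJ$ with $\sum_{J\ni i}\nu_J\ge1$ for all $i$. It is infinite if some position is uncovered.

**Theorem 3.** For every $G$ we have $\Lambda_2\ge\tau$, with equality if all scopes have size at most 2. If some scope is not in $JJ$, then $\Lambda_1=\infty$.

*Proof.* If a scope $S$ is not in $JJ$, the profile $\mathbb 1[S\subseteq A]$ has $\mathrm{osc}_1=0$. If a position $i$ is uncovered, $\mathbb 1[i\in A]$ has $\mathrm{osc}_2=0$. Otherwise, linear programming duality gives weights $p_i\ge0$ with $p([L])=\tau$ and $p(J)\le1$ on $JJ$. The profile $p(A)/\tau$ shows that $\Lambda_2\ge\tau$.

For the converse, let $g$ be a profile of degree at most 2, and put $\tilde g(A)=\frac12\big(g(A)+1-g([L]\setminus A)\big)$. The quadratic terms cancel and $\tilde g(\emptyset)=0$, so $\tilde g$ is additive. Also $\tilde g([L])=1$ and $\tilde g(J)\le\mathrm{osc}_2(g)$ on $JJ$. Let $p_i=\max\{0,\tilde g(\{i\})\}$. As $JJ$ is closed under subsets, $p(J)\le\mathrm{osc}_2(g)$ on $JJ$. An optimal cover then gives
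$$1\le p([L])\le\sum_J\nu_J\,p(J)\le\tau\,\mathrm{osc}_2(g).\qquad∎$$

For first-order chains with the single-position sub-structures of DR16, these profiles have $h=0$, and we may take $c=2$. So for separable data with $r>2\delta$,
$$M_1=\infty,\qquad\lfloor L^2(r/\delta-2)^2\rfloor\le M_2\le L^2(r/\delta)^2 .$$

**Higher-Order Models** Here the two prices have different exponents. The upper bound in part (a), and its use of blocks, is the extrapolation lemma of Sherstov (2018). Extrapolation from small sets also underlies the approximate inclusion-exclusion of Linial and Nisan (1990).

**Theorem 4.** Let $2\le q\le L$, $1\le k\le L$ and $s=\lceil q/2\rceil$. Let the scopes be all $q$-sets, and let $JJ$ consist of all sets of size at most $k$.

(a) If $k<q$, then $\Lambda_1=\infty$. Otherwise $(L/k)^q\le\Lambda_1\le(17L/k)^q$.

(b) If $k<s$, then $\Lambda_2=\infty$. Otherwise $(L/4k)^s\le\Lambda_2\le2(9L/k)^s$.

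*Proof.* We begin with the lower bounds. The infinite case of (a) follows from Theorem 3, and the finite case from the profile $(|A|/L)^q$.

If $k<s$, then $2k+1\le q$. The majority function on $2k+1$ fixed positions is then a profile with $\mathrm{osc}_2=0$. For the finite case of (b), draw $2s-1\le q$ positions independently and uniformly. Let $g(A)$ be the probability that at least $s$ draws fall in $A$. This is a profile with $g([L]\setminus A)=1-g(A)$, and a union bound gives $g(J)\le\binom{2s-1}s(k/L)^s\le(4k/L)^s$.

For the upper bounds, let $p=q$ in (a) and $p=s$ in (b), so that $p\le k$. Partition $[L]$ into $b=\lceil L/\lfloor k/p\rfloor\rceil$ blocks of size at most $\lfloor k/p\rfloor$. Every union of at most $p$ blocks is in $JJ$. Since $p\le b\le3pL/k$, the number of such unions is at most $(eb/p)^p\le(3eL/k)^p$.

Restrict a profile $g$ to unions of blocks. This gives a function $f$ of degree at most $q$ on the subsets of $[b]$. In (a), $|\hat f(S)|\le2^q\mathrm{osc}_1(g)$ for $|S|\le q$. Hence
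$$1=\sum_{|S|\le q}\hat f(S)\le(6eL/k)^q\,\mathrm{osc}_1(g).$$
In (b), both $|f|$ and $|f^*-1|$ are at most $\mathrm{osc}_2(g)$ on sets of size at most $s$. So $|\hat f(S)|$ and $|\widehat{f^*}(S)|$ are at most $2^{|S|}\mathrm{osc}_2(g)$ for $1\le|S|\le s$. Observation 2 gives $1\le2(3eL/k)^s\,\mathrm{osc}_2(g)$. ∎

These lower-bound profiles take values in $[0,1]$. Using a path as the spanning tree, Lemma 1 applies to them with $\kappa=2k$, independently of $L$. Moreover, the infinite cases use a single scope and the upper bounds use only the degree. Both finiteness thresholds therefore hold for *every* connected factor graph whose largest scope has size $q$.

**The Number of Sub-structures** The unions of blocks used above are an optimal choice, both in number and in price, up to factors depending only on $q$.

**Theorem 5.** Let $G$ and $s$ be as in Theorem 4, and let $s\le k\le L/2$. Suppose $JJ$ consists of $N$ sets of size at most $k$, together with their subsets. Then $\Lambda_2\ge(L/4k)^s$, and $\Lambda_2=\infty$ if $N<(L/2k)^s$. Some such family with $N\le(9L/k)^s$ has $\Lambda_2\le2(9L/k)^s$.

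*Proof.* The first and last claims follow from the proof of Theorem 4(b). Suppose $N<(L/2k)^s$. Then $N^2\binom{2k}{2s}<\binom L{2s}$, so some $2s$-set $U$ is not a union of two members of $JJ$. We may therefore define
$$g(A)=\begin{cases}0&A\cap U\in JJ,\\1&U\setminus A\in JJ,\\1/2&\text{otherwise.}\end{cases}$$
This function depends only on $A\cap U$, and $g(A)+g(U\setminus A)=1$ for $A\subseteq U$. As $|U|$ is even, pairing complementary sets gives $\hat g(U)=\frac12\sum_{A\subseteq U}(-1)^{|A|}=0$. Thus $g$ has degree at most $2s-1\le q$, and is a profile with $\mathrm{osc}_2=0$. ∎

**Contiguous Sub-structures** In sequence labeling it is natural to use segments. These must be about twice as large as scattered sets.

**Theorem 6.** Let $2\le q\le L$ and $1\le k\le L$. Let the scopes be the windows of $q$ consecutive positions, and let $JJ$ consist of the windows of $k$ consecutive positions and their subsets. If $k\ge q-1$, then $\Lambda_2=\lceil L/k\rceil$. If $k\le q-2$ and $L>2k$, then $\Lambda_2=\infty$.

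*Proof.* Let $k\ge q-1$ and $b=\lceil L/k\rceil$. No member of $JJ$ contains two of the positions $1,k+1,\dots,(b-1)k+1$, so $\Lambda_2\ge\tau\ge b$. Now cut $[L]$ into $b$ consecutive blocks of length $k$, the last possibly shorter. Each scope meets at most two blocks, so a profile restricted to unions of blocks has degree at most 2. Observation 2 with $s=1$ gives $1\le b\,\mathrm{osc}_2(g)$.

Now let $k\le q-2$ and $L>2k$. A *pattern* is a 0/1 string, placed on an interval, whose first and last symbols agree. Its *width* is the distance between its ends. Write $[P]$ for the indicator that the characteristic vector of $A$ matches $P$. If $P$ has end symbol $a$ and $\bar a=1-a$, then inclusion-exclusion on the two adjacent positions gives
$$[P]=[aP]+[Pa]-[aPa]+[\bar aP\bar a].$$
All four terms are patterns, and each is wider than $P$ by 1 or 2.

Start from $1=[0]+[1]$ at position $k+1$, and repeatedly expand every pattern of width less than $k$. Each branch takes at most $k$ steps, so it stays inside $[2k+1]$. It ends at width $k$ or $k+1$, so its last pattern lies inside a scope. We obtain $1=g+g'$, where $g$ collects the terms with end symbol 1 and $g'$ those with end symbol 0.

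No $J\in JJ$ contains two positions at distance $k$ or more. Hence $g(J)=0$ and $g'([L]\setminus J)=0$, and the latter means $g([L]\setminus J)=1$. So $g$ is a profile with $\mathrm{osc}_2=0$. ∎

## 6 Conclusions

We determined the optimal mistake bound in terms of the mixed assignment radius, with its leading constant, and the corresponding generalization rate. In the worst case, no use of mixed assignments in the update rule improves asymptotically on CSP. Using them for inference can turn an infinite bound into a finite one, and reduces the exponent of $L/k$ in the bound from $2q$ to $2\lceil q/2\rceil$. No learner reduces it further.

Our bounds are worst-case and dimension-free, so they leave room for gains on particular data sets, such as those reported in DR16. Label spaces with hard constraints, such as dependency trees, remain to be treated.

## A Proofs of the Observations

*Proof of Observation 1.* The vector-valued function $F(A)=\phi(x,m^A(z,y))$ factors over $G$. Let $\mathbf v=F([L])-F(\emptyset)$, and assume $\mathbf v\ne0$. Then
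$$g(A)=\mathbf v\cdot(F(A)-F(\emptyset))/\|\mathbf v\|^2$$
is a profile. If $\rho(x,y)\le r$, then $\|F(J)-F(\emptyset)\|\le r$ on $JJ$, so $1/\Lambda_1\le\mathrm{osc}_1(g)\le r/\|\mathbf v\|$.

Note that $m^{[L]\setminus J}(z,y)=m^J(y,z)$. So if also $\rho(x,z)\le r$, then $\|F([L])-F([L]\setminus J)\|\le r$ on $JJ$, and $1/\Lambda_2\le\mathrm{osc}_2(g)\le r/\|\mathbf v\|$. ∎

For Property 4, use $F(A)=\mathbb E_{z\sim\pi}\phi(x,m^A(z,y))$. The bound at $\emptyset$ follows from convexity of the norm. The bound at $[L]$ is the constraint on $\pi$ with $z'=y$.

*Proof of Observation 2.* By linearity, it suffices to treat $f(A)=\mathbb 1[U\subseteq A]$ with $|U|\le2s$. Then $\hat f(S)=\mathbb 1[S=U]$ and $\widehat{f^*}(S)=(-1)^{|S|}\mathbb 1[S\subseteq U]$. Pad $U$ with new elements to a set of size $2s$, and let $H$ be a uniformly random half of that set. For $S\subseteq U$ we have $\Pr[S\subseteq H]=a_{|S|}$, which is zero when $|S|>s$. By symmetry and inclusion-exclusion,
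$$\sum_{|S|\le s}a_{|S|}\hat f(S)=\Pr[U\subseteq H]=\Pr[U\cap H=\emptyset]=\sum_{|S|\le s}a_{|S|}\widehat{f^*}(S).$$
The terms for $S=\emptyset$ are $f(\emptyset)$ on the left and $f([b])$ on the right. Rearranging gives the identity. Finally, $a_t=\prod_{i=0}^{t-1}\frac{s-i}{2s-i}\le2^{-t}$ for $t\le s$. ∎

## B Proof of Theorem 2

For the upper bound, run CSP or Algorithm 1 once through the sample, and output one of its $n+1$ successive predictors uniformly at random. The expected test error equals the expected number of mistakes on $n+1$ examples, divided by $n+1$. Theorem 1 bounds this number.

For the lower bound, take the examples of Lemma 1 with $\xi=0$, $\theta=\delta$ and independent fair gold labels. Here $T\ge T_j$, or $T$ is arbitrarily large if $T_j=\infty$. We may assume $T\ge2$. Give probability $1/(n+1)$ to each of the first $\min\{T-1,n+1\}$ examples, and the remaining probability to example $T$.

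Each example $t$ in the first group is absent from the sample with probability $(1-\frac1{n+1})^n\ge1/e$. In that event the learned predictor is independent of $y^t$. As in Lemma 1, it then errs on example $t$ with probability at least $1/2$. For voted SWVP, every weight vector has zero $\mathbf e_t$ coordinate in that event, so the votes are independent of $y^t$ as well. Summing over $t$ gives the bound on average over the gold labels, and hence for some fixed choice of them. ∎
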